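# THE CRITICAL REDUCTION FACTOR OF THE TIKHONOV PARAMETER IN SEMISMOOTH NEWTON CONTINUATION FOR BANG-SINGULAR PARABOLIC CONTROL PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Key words.** optimal control, singular arcs, semilinear parabolic equation, semismooth Newton method, Tikhonov regularization

**AMS subject classifications.** 35K58, 49K20, 49M15

**Abstract.** Casas, Mateos and Rösch solve control problems without Tikhonov term by adding such a term and halving its weight $\nu$ after every semismooth Newton step. We ask whether the factor $1/2$ matters. We treat a semilinear parabolic equation with smooth data and one time-dependent control, near a minimizer that satisfies a second order condition and has finitely many alternating, nondegenerate bang and singular arcs. The iteration is posed in function space, passes on its active sets, and starts at the regularized solution for a small $\nu$. We prove that, with a constant reduction factor $\theta<1$, it converges to the minimizer if and only if $\theta\ge(1-1/e)^2=0.3995\ldots$ Below this value the junctions stall at wrong positions. If there is one junction, no sequence of parameters bounded by the initial one gives a linear rate better than $1-1/e$. For several junctions this holds as long as the iterates keep the arc structure, under a mild restriction on the parameters. An explicit shift of the junctions removes the barrier and gives R-superlinear convergence.

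## 1. Introduction

Let $\Omega\subset\mathbb R^d$, $d\le3$, be a bounded Lipschitz domain, let $T>0$, and put $Q=\Omega\times(0,T)$ and $\Sigma=\partial\Omega\times(0,T)$. We are concerned with the problem

$$
(\mathrm P)\qquad \min_{u\in U_{\rm ad}}J(u)=\int_QL(x,t,y_u(x,t))\,dx\,dt .
$$

Here $U_{\rm ad}=\{u\in L^\infty(0,T):\alpha\le u\le\beta\}$ with real numbers $\alpha<\beta$, and $y_u$ solves

$$
\partial_ty+Ay+f(x,t,y)=u(t)g(x)\ \text{ in }Q,\qquad y=0\ \text{ on }\Sigma,\qquad y(0)=y_0. \tag{1.1}
$$

The data satisfy the following conditions throughout.

* **(A1)** $Ay=-\sum_{i,j}\partial_{x_j}(a_{ij}\partial_{x_i}y)$ is uniformly elliptic, with $a_{ij}=a_{ji}\in L^\infty(\Omega)$. We set $D(A)=\{y\in H_0^1(\Omega):Ay\in L^2(\Omega)\}\subset L^\infty(\Omega)$.
* **(A2)** $f,L\in C^4(\bar Q\times\mathbb R)$, and $f_y$ is bounded from below.
* **(A3)** $y_0,g\in D(A)$, $g\ne0$, and $Ag\in H_0^1(\Omega)$.

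For $\nu>0$, let $(\mathrm P_\nu)$ be the problem of minimizing $J(u)+\frac\nu2\|u\|^2_{L^2(0,T)}$ on $U_{\rm ad}$. Write $\psi_u$ for the gradient and $H_u$ for the Hessian of $J$ at $u$. Given $u\in U_{\rm ad}$, a Newton step for $(\mathrm P_\nu)$ finds $h\in L^2(0,T)$, vanishing outside $I=\{t:\alpha<u(t)<\beta\}$, such that

$$
\nu(u+h)+\psi_u+H_uh=0\quad\text{in }I. \tag{1.2}
$$

It returns

$$
N_\nu(u)=\operatorname{Proj}_{[\alpha,\beta]}(p),\qquad p=-\tfrac1\nu(\psi_u+H_uh). \tag{1.3}
$$

This is the semismooth Newton step for the normal map equation $\nu p+\psi_{\operatorname{Proj}(p)}=0$; see [12]. For linear-quadratic problems it is a step of the primal-dual active set method [6].

Casas, Mateos and Rösch [3] prove error estimates for the discretization of (P). In their experiments [3, Algorithm 1] they do not solve the intermediate problems $(\mathrm P_\nu)$. They take one semismooth Newton step, halve $\nu$, and repeat. They report fewer than 8 iterations for a bang-bang control and about 40 for a control with a singular arc, and they do not analyze the method. This leads us to ask for which $\theta\in(0,1)$ the iteration

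$$
u_j=N_{\nu_j}(u_{j-1}),\qquad\nu_j=\theta^j\nu_0, \tag{1.4}
$$

finds a minimizer with singular arcs. In (1.4) the active sets are passed unchanged from one parameter to the next. Another warm start is discussed in Remark 5.4. We make no claim about the implementation used in [3], whose examples have a discontinuous $g$.

For fixed $\nu$, local superlinear convergence of semismooth Newton methods is classical [6], [13], and a globally convergent version for strongly convex problems is given in [14]. These results do not say how fast $\nu$ may decrease. Path-following for Moreau–Yosida penalties is developed in [7], the growth of active set iteration counts under mesh refinement is studied in [10], and Tikhonov error estimates for semilinear problems can be found in [11]. Without regularization, Newton's method is analyzed in [15] for bang-bang controls. Singular arcs of ordinary differential equations are treated by shooting in [1] and by a Newton-type method in [4].

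Computing singular controls with a vanishing quadratic cost goes back to [8], and layers of width $\sqrt\nu$ are known from the theory of cheap control [9]. We also use Goh's idea of taking the primitive of the control as a variable [5], which was applied to semilinear parabolic equations in [2]. We know of no earlier convergence result for (1.4) in the presence of singular arcs, and of no sharp bound on the admissible reduction of $\nu$.

Our results hold near a minimizer satisfying (H1)–(H3) of section 3, for iterations that start at the solution of $(\mathrm P_{\nu_0})$ with $\nu_0$ small. The hypotheses are the second order condition of [3] and a nondegenerate alternation of bang and singular arcs. They exclude direct switches between the two bounds, and we do not consider discretization.

The main observation is that, after a scaling, one Newton step acts on the error $a$ in the position of a junction by a map that does not depend on the problem. With $\varepsilon=\sqrt\nu$, this map is

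$$
\Phi(a,\varepsilon)=\begin{cases}a-\varepsilon\log(a/\varepsilon)&\text{if }a\ge\varepsilon,\\[2pt] \sqrt{(\varepsilon-a)^2+\varepsilon^2}&\text{if }a\le\varepsilon.\end{cases} \tag{1.5}
$$

It is 1-Lipschitz in $a$. Since the maximum of $(\log r)/r$ is $1/e$, it satisfies

$$
\Phi(a,\varepsilon)\ge\max\{\lambda|a|,\varepsilon\},\qquad\lambda:=1-\tfrac1e, \tag{1.6}
$$

and $\Phi(a,\varepsilon)=\lambda a$ for $a=e\varepsilon$. From this we deduce that (1.4) converges to the minimizer exactly when $\theta\ge\lambda^2$. Thus dividing $\nu$ by 2 succeeds, and dividing it by 3 fails.

Section 2 describes the derivatives of $J$, and section 3 contains the hypotheses on the minimizer. In section 4 we justify (1.5), uniformly in the ratio $a/\varepsilon$. The critical factor is obtained in section 5. Section 6 deals with general sequences of parameters and with the accelerated method, and section 7 gives an explicit example.

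## 2. Auxiliary results

We write $\|\cdot\|_r$ for the norm of $L^r(0,T)$ and $(\cdot,\cdot)$ for the scalar product of $L^2(\Omega)$. We abbreviate $H^1(0,T;L^2(\Omega))$ to $H^1(L^2)$, and likewise for other spaces. We set $(Vv)(t)=\int_0^tv$. Positive constants $c,C$, and those implied by $O(\cdot)$, do not depend on $\nu$ or on the varying controls.

The adjoint state $\varphi_u$ solves

$$
-\partial_t\varphi+A\varphi+f_y\varphi=L_y,\qquad\varphi(T)=0 .
$$

Derivatives of $f$ and $L$ are evaluated at $(x,t,y_u)$, and all equations carry homogeneous Dirichlet conditions. The functions $y_u$ and $\varphi_u$ are bounded in $L^\infty(Q)$ uniformly for $u\in U_{\rm ad}$, and $J$ is weakly sequentially continuous on $U_{\rm ad}\subset L^2(0,T)$; see [3, section 2]. Put

$$
q_u=L_{yy}-\varphi_uf_{yy},\qquad R_u(t)=(q_u(t)g,g).
$$

By the implicit function theorem, $u\mapsto(y_u,\varphi_u)$ is of class $C^2$ from $L^2(0,T)$ to $L^\infty(Q)^2$. Its derivative $(z_v,\eta_v)$ in the direction $v$ solves

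$$
\partial_tz+Az+f_yz=vg,\quad z(0)=0,\qquad-\partial_t\eta+A\eta+f_y\eta=q_uz,\quad\eta(T)=0. \tag{2.1}
$$

We have $\psi_u=(g,\varphi_u)$, $H_uv=(g,\eta_v)$, and $J''(u)v^2=\int_Qq_uz_v^2=\int_0^T(H_uv)v$.

We use three standard facts about the equation $\partial_tX+AX+a_0X=G$, $X(0)=X_0$, with $a_0\in L^\infty(Q)$, and about its backward version.

* **(L1)** If $X_0=0$, then $\|X\|_{L^\infty(Q)}\le C\|G\|_{L^1(L^\infty)}$.
* **(L2)** $\|X\|_{H^1(L^2)}+\|X\|_{L^\infty(H_0^1)}\le C(\|X_0\|_{H_0^1}+\|G\|_{L^2(Q)})$.
* **(L3)** If $a_0=0$ and $X_0\in D(A)$, then $\|\partial_tX\|_{L^\infty(L^2)}\le C(\|AX_0\|_{L^2}+\|G\|_{W^{1,1}(L^2)})$. If also $G\in H^1(L^2)$, then $\partial_tX\in W(0,T):=L^2(H_0^1)\cap H^1(H^{-1})$.

They follow from the maximum principle, from testing with $\partial_tX$, and from differentiating Duhamel's formula, respectively. To apply (L3) we move $a_0X$ to the right-hand side and use that $L^\infty(Q)\cap W^{1,r}(L^2)$ is an algebra for $1\le r\le\infty$.

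**LEMMA 2.1.** *The functions $y_u,\varphi_u,q_u$ are bounded in $L^\infty(Q)\cap W^{1,\infty}(L^2)\cap L^\infty(H^1)$, and $R_u$ is bounded in $W^{1,\infty}(0,T)$, uniformly for $u\in U_{\rm ad}$. Moreover,*

$$
-\psi_u''=R_uu+F_u\quad\text{with }F_u\in H^1(0,T). \tag{2.2}
$$

*Proof.* By (L2), $y_u$ and $\varphi_u$ are bounded in $H^1(L^2)\cap L^\infty(H_0^1)$. The function $\zeta=y_u-gVu$ solves $\partial_t\zeta+A\zeta=-f-(Vu)Ag$ with $\zeta(0)=y_0$. Hence (L3) bounds $\partial_t\zeta$ and $\partial_t\varphi_u$ in $L^\infty(L^2)$ and places them in $W(0,T)$. This gives the stated bounds.

Testing the adjoint equation with $g$ yields $-\psi_u'=(g,L_y-f_y\varphi_u)-(Ag,\varphi_u)$. A further differentiation gives (2.2) with

$$
F_u=(g,L_{yt}-f_{yt}\varphi_u)+(q_ug,\partial_t\zeta)-(f_yg+Ag,\partial_t\varphi_u).
$$

The first term is Lipschitz. In the other two, a function of $L^\infty(H_0^1)\cap W^{1,\infty}(L^2)$ is paired with a function of $W(0,T)$, so they belong to $H^1(0,T)$. □

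**LEMMA 2.2.** *For $u\in U_{\rm ad}$ there is a linear operator $K_u:L^2(0,T)\to H^1(0,T)$, bounded uniformly in $u$, such that for all $v\in L^2(0,T)$ and $w=Vv$,*

$$
-(H_uv)'=R_uw+K_uw,\qquad\|(K_uw)'\|_\infty\le C\|v\|_1, \tag{2.3}
$$

$$
c\|w\|_2\le\|z_v\|_{L^2(Q)}\le C\|w\|_2. \tag{2.4}
$$

*Proof.* The function $\zeta=z_v-gw$ solves $\partial_t\zeta+A\zeta+f_y\zeta=-(Ag+f_yg)w$ with $\zeta(0)=0$. By (L2), $\zeta$ and then $\eta_v$ are bounded in $H^1(L^2)$ by $C\|w\|_2$. Testing the equation for $\eta_v$ with $g$ gives the identity in (2.3), with

$$
K_uw=(q_ug,\zeta)-(f_yg+Ag,\eta_v).
$$

This formula makes sense for every $w\in L^2(0,T)$ and has the stated bound in $H^1(0,T)$.

By (L1) and the preceding estimates, $z_v$ and $\eta_v$ are bounded in $L^\infty(Q)\cap W^{1,1}(L^2)$ by $C\|v\|_1$. Now (L3) gives

$$
\|z_v\|_{L^\infty(Q)}+\|\eta_v\|_{L^\infty(Q)}+\|\partial_t\zeta\|_{L^\infty(L^2)}+\|\partial_t\eta_v\|_{L^\infty(L^2)}\le C\|v\|_1, \tag{2.5}
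$$

which proves the inequality in (2.3). The upper bound in (2.4) follows from $z_v=gw+\zeta$. The lower bound follows from $(g,g)w(t)=(z_v(t),g)+\int_0^t(z_v,Ag+f_yg)$. □

**LEMMA 2.3.** *Let $u,\bar u\in U_{\rm ad}$, $E=\|u-\bar u\|_1$, and $\omega=\psi_u+H_u(\bar u-u)-\psi_{\bar u}$. Then $\omega(T)=0$ and*

$$
\|\omega'\|_\infty+\|\omega''\|_1\le CE^2,\qquad\|\omega''\|_\infty+\|R_u-R_{\bar u}\|_\infty\le CE, \tag{2.6}
$$

$$
|J''(u)v^2-J''(\bar u)v^2|\le CE\|Vv\|_2^2\quad\forall v\in L^2(0,T). \tag{2.7}
$$

*Proof.* By (2.5), the functions $y_u$, $\varphi_u$ and $q_u$ are Lipschitz in $u$ from $L^1(0,T)$ to $L^\infty(Q)$. This gives the estimate for $R_u$. By (L2), the linearized states at $u$ and at $\bar u$ differ by at most $CE\|z_v\|_{L^2(Q)}$ in $L^2(Q)$. Together with (2.4), this proves (2.7).

Let $v=\bar u-u$. At any point of the segment between $u$ and $\bar u$, the second derivative $(z_2,\eta_2)$ of state and adjoint state in the direction $v$ satisfies $z_2(0)=\eta_2(T)=0$ and

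$$
\begin{aligned}
\partial_tz_2+Az_2+f_yz_2&=-f_{yy}z_v^2,\\
-\partial_t\eta_2+A\eta_2+f_y\eta_2&=G_2:=(L_{yyy}-\varphi f_{yyy})z_v^2+qz_2-2f_{yy}z_v\eta_v .
\end{aligned}
$$

By (2.5), $\|\partial_tz_v(t)\|_{L^2}\le C(|v(t)|+E)$. Applying (L1)–(L3), first to $z_2$ and then to $\eta_2$, we find that both are bounded by $CE^2$ in $L^\infty(Q)\cap W^{1,\infty}(L^2)$. We also find $|G_2|\le CE^2$ and $\|\partial_tG_2(t)\|_{L^2}\le CE(|v(t)|+E)$. Since $-(g,\eta_2)'=(g,G_2-f_y\eta_2)-(Ag,\eta_2)$, it follows that

$$
|(g,\eta_2)'|\le CE^2,\qquad|(g,\eta_2)''|\le CE(|v|+E).
$$

Taylor's formula with integral remainder gives the bounds for $\omega$. □

## 3. Optimality conditions and arc structure

From now on $\bar u\in U_{\rm ad}$ is fixed, and a bar marks the quantities associated with it. We suppose that the first order condition holds: $\bar u=\alpha$ where $\bar\psi>0$, and $\bar u=\beta$ where $\bar\psi<0$. Let $C^\tau_{\bar u}$ be the cone of all $v\in L^2(0,T)$ with $v\ge0$ where $\bar u=\alpha$, $v\le0$ where $\bar u=\beta$, and $v=0$ where $|\bar\psi|>\tau$. The following hypotheses are in force in all remaining statements.

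* **(H1)** There are $\delta,\tau>0$ such that $J''(\bar u)v^2\ge\delta\|z_v\|^2_{L^2(Q)}$ for all $v\in C^\tau_{\bar u}$.
* **(H2)** There are $n\ge1$ and $0=t_0<t_1<\dots<t_{n+1}=T$ with the following properties. We have $\bar\psi(0)\ne0$. For even $k$, $\bar\psi$ has no zero in $(t_k,t_{k+1})$ (a *bang arc*). For odd $k$, $\bar\psi=0$ in $(t_k,t_{k+1})$, and the values of $\bar u$ there lie in a compact subset of $(\alpha,\beta)$ (a *singular arc*).
* **(H3)** If $n$ is even, then $\bar\psi'(T)\ne0$. If $n$ is odd, then $\alpha\le0\le\beta$.

Hypothesis (H1) is condition (3.3) of [3]. By [3, Theorem 3.4], it implies $J(u)\ge J(\bar u)+c\|y_u-\bar y\|^2_{L^2(Q)}$ for all $u\in U_{\rm ad}$ with $y_u$ close to $\bar y$ in $L^\infty(Q)$. In particular, $\bar u$ is the only minimizer of $J$ in an $L^1$-neighborhood of $\bar u$ in $U_{\rm ad}$. Hypothesis (H3) serves to control the layer at $T$ caused by $\psi_u(T)=0$.

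Newton directions do not obey the sign conditions of $C^\tau_{\bar u}$, so we need the following consequence of (H1).

**LEMMA 3.1.** *There is a neighborhood $\mathcal O$ of $Z=\{\bar\psi=0\}$ in $[0,T]$ such that, for $u\in U_{\rm ad}$ with $\|u-\bar u\|_1$ small, we have $R_u\ge c$ in $\mathcal O$ and*

$$
J''(u)v^2\ge c\|Vv\|_2^2\quad\text{for all }v\in L^2(0,T)\text{ vanishing outside }\mathcal O. \tag{3.1}
$$

*Proof.* By Lemma 2.3 it suffices to treat $u=\bar u$. Define $B(w_1,w_2)=\int_0^T(\bar Rw_1+\bar Kw_1)w_2$. Integration by parts gives $J''(\bar u)(v_1,v_2)=B(Vv_1,Vv_2)$, so $B$ is symmetric by density. By (H1) and (2.4), there is $\delta_1>0$ such that $B(w,w)\ge\delta_1\|w\|_2^2$ for all $w$ in the $L^2$-closure of $VC^\tau_{\bar u}$. Also,

$$
\Big|\int_0^T(\bar Kw)w\Big|\le C\|w\|_2\|w\|_1\le C|\operatorname{supp}w|^{1/2}\|w\|_2^2 .
$$

Taking for $w$ a narrow bump in a singular arc, we get $\bar R\ge\delta_1$ on that arc. If $n$ is even, we take $v=\pm\chi_{(T-r,T)}$ with the admissible sign and let $r\to0$. This gives $\bar R(T)\ge\delta_1$. Hence $\bar R\ge\delta_1/2$ in $\mathcal O=\{\operatorname{dist}(\cdot,Z)<r\}$ for small $r$.

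Let $v$ vanish outside $\mathcal O$ and put $w=Vv$. On the part of each bang arc outside $\mathcal O$, $w$ is constant, and the constant is zero on the first arc. Let $w_1$ equal this constant on the whole bang arc, and let $w_1=w$ on the singular arcs.

Then $w_1$ is an $L^2$-limit of primitives of functions supported in the singular arcs, and $|w_1|\le C\|w_1\|_2$ on the bang arcs. The function $w_2=w-w_1$ vanishes outside $\mathcal O\setminus Z$, a set of measure $O(r)$. Therefore

$$
B(w,w)\ge\delta_1\|w_1\|_2^2+\tfrac{\delta_1}2\|w_2\|_2^2-Cr^{1/2}\big(\|w_1\|_2^2+\|w_2\|_2^2\big),
$$

and (3.1) follows for small $r$. □

By (2.2), the function $s=-\bar F/\bar R$ belongs to $H^1(\mathcal O)$, and

$$
-\bar\psi''=\bar R(\bar u-s)\quad\text{in }\mathcal O. \tag{3.2}
$$

In particular, $\bar u=s$ on the singular arcs.

For each junction $t_i$, $1\le i\le n$, let $b_i\in\{\alpha,\beta\}$ be the value of $\bar u$ on the adjacent bang arc. Put

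$$
D_i=b_i-s(t_i)\ne0,\qquad\xi=\pm\sqrt{\bar R(t_i)}\,(t-t_i),\qquad S(\xi)=\frac{s(t)-s(t_i)}{D_i}.
$$

The sign is chosen so that the bang arc lies in $\xi<0$. Note that $|S(\xi)|\le C|\xi|^{1/2}$. The *window* of $t_i$ is $W_i=\{|\xi|\le\xi_0\}$. We fix $\xi_0>0$ so small that the following hold:

* The windows are pairwise disjoint subsets of $\mathcal O\cap(0,T-\xi_0)$, and $[T-\xi_0,T]\subset\mathcal O$.
* The values of $s$ in the windows lie in a compact subset of $(\alpha,\beta)$.
* In $W_i$ we have $|S|\le\frac1{50}$ and $|\bar R/\bar R(t_i)-1|\le\frac1{50}$.

**DEFINITION 3.2.** *A control $u\in U_{\rm ad}$ is* structured *if there are points $\hat t_i\in\operatorname{int}W_i$ and a number $\ell\in[0,\xi_0]$, with $\ell=0$ for odd $n$, such that the following holds with $\hat t_0=0$ and $\hat t_{n+1}=T-\ell$. For even $k$, $u$ equals a.e. in $(\hat t_k,\hat t_{k+1})$ the value of $\bar u$ in $(t_k,t_{k+1})$. For odd $k$, $\alpha<u<\beta$ a.e. in $(\hat t_k,\hat t_{k+1})$.*

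*The* offsets *of $u$ are $a_i(u)=-\xi(\hat t_i)$. We put $\rho(u)=\max_i|a_i(u)|$, and $\ell(u)$ denotes the least possible $\ell$.*

A positive offset means that the bang arc of $u$ is too short at that junction.

## 4. Analysis of one Newton step

**THEOREM 4.1.** *There exist $\sigma_0,\Lambda>0$ and $M\ge1$ with the following property. Let $u$ be structured with offsets $a_i$, let $\nu=\varepsilon^2$ with $\varepsilon>0$, and suppose that*

$$
\sigma:=\rho(u)+\varepsilon+\|u-\bar u\|_1^{4/3}\le\sigma_0,\qquad\ell(u)\le\nu^{5/6}. \tag{4.1}
$$

*Then $u^+=N_\nu(u)$ is well defined, and*

$$
\|u^+-\bar u\|_1\le M\sigma. \tag{4.2}
$$

*The control $u^+$ is structured if*

$$
a_i\ge0\quad\text{and}\quad a_i+\varepsilon\ge\sigma^{5/4}\quad\text{for all }i. \tag{4.3}
$$

*Whenever $u^+$ is structured, we have $\ell(u^+)\le\Lambda\nu$, and its offsets $a_i^+$ satisfy*

$$
|a_i^+-\Phi(a_i,\varepsilon)|\le M\sigma^{3/2}, \tag{4.4}
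$$

$$
0<a_i-a_i^+\le2\varepsilon\log(4\sigma/\varepsilon)\quad\text{if }a_i\ge2\varepsilon+M\sigma^{3/2}, \tag{4.5}
$$

$$
|u^+-\bar u|\ge|D_i|/10\quad\text{in }\{-a_i^++\varepsilon/2<\xi<0\}\subset W_i. \tag{4.6}
$$

The proof rests on two lemmas. In both we assume (4.1), and we decrease $\sigma_0$ when needed. With $h$ and $p$ as in (1.2)–(1.3), set $v=u+h-\bar u$ and $w=Vv$. With $\omega$ from Lemma 2.3,

$$
-\nu p=\bar\psi+H_uv+\omega\ \text{ in }(0,T),\qquad p=\bar u+v\ \text{ in }I. \tag{4.7}
$$

Note that $E=\|u-\bar u\|_1\le\sigma^{3/4}$.

**LEMMA 4.2.** *Equation (1.2) has a unique solution. Moreover, $p\in W^{2,\infty}(0,T)$ and $\|w\|_2\le C\sigma^{3/2}$.*

*Proof.* Since $I\subset\mathcal O$ up to a null set, (3.1) and the Lax–Milgram lemma give unique solvability. Lemmas 2.1 and 2.2 show that $p\in H^2(0,T)$. Hence $h$ is bounded, and then $p\in W^{2,\infty}(0,T)$.

Outside $I$, the function $v=u-\bar u$ is bounded by $\beta-\alpha$. It vanishes there except between $t_i$ and $\hat t_i$ and in $(T-\ell,T)$, where $\ell=\ell(u)\le\sigma$. Put $v_0=v$ outside $I$. In $I$, put $v_0=0$, except on an interval of length $\sigma$ next to each $\hat t_i$. There we take the constant that makes $\int_{W_i}v_0=0$. These constants are bounded, so

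$$
\|v_0\|_2\le C\sigma^{1/2},\qquad\|Vv_0\|_2\le C\sigma^{3/2}.
$$

The function $v_1=v-v_0$ vanishes outside $I$. Let $X^2=\nu\|v_1\|_2^2+\|Vv_1\|_2^2$. Testing (4.7) with $v_1$ and using (3.1), we get

$$
cX^2\le-\int_0^T\big(\nu v_0+H_uv_0+\omega+\nu\bar u+\bar\psi\big)v_1\,dt .
$$

We show that each of the five terms is $O(\sigma^{3/2}X)$. For $\nu v_0$ this is the Cauchy–Schwarz inequality. For $H_uv_0$ and $\omega$ it follows from integration by parts, (2.3) and (2.6).

To treat $\nu\bar u$, take a cutoff $\chi$ with $|\chi'|\le1/\varepsilon$ that vanishes at $t_1,\dots,t_n,T$ and equals 1 at distance at least $\varepsilon$ from these points. Since $\bar u$ is of class $H^1$ on each arc,

$$
\nu\Big|\int\bar uv_1\Big|\le\nu\|(1-\chi)\bar u\|_2\|v_1\|_2+\nu\|(\chi\bar u)'\|_2\|Vv_1\|_2\le C\varepsilon^{3/2}X .
$$

In $I$, the function $\bar\psi$ vanishes except within distance $C\sigma$ of the junctions and in $(T-\ell,T)$. Near $t_i$ we have $|\bar\psi|\le C|t-t_i|^2$ and $|\bar\psi'|\le C|t-t_i|$. Cutting off $\bar\psi$ at scale $\sigma$ and integrating by parts bounds these contributions by $C\sigma^{3/2}X$. In $(T-\ell,T)$ we have $|\bar\psi|\le C\ell$, which contributes at most $C\ell^{3/2}X/\varepsilon\le C\varepsilon^{3/2}X$.

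Thus $X\le C\sigma^{3/2}$, and the bound for $w=Vv_0+Vv_1$ follows. □

**LEMMA 4.3.** *We have $\|v\|_1\le C\sigma$ and*

$$
|\nu p+\bar\psi|\le C\sigma(T-t)\ \text{ in }[0,T],\qquad\nu p''=R_u(u+h-s)+O(\sigma^{3/4})\ \text{ in }\mathcal O. \tag{4.8}
$$

*In the window $W_i$, put $a=a_i$ and $P(\xi)=(p(t)-s(t_i))/D_i$. Then*

$$
|\nu P'(\xi)-\xi|\le\min\{|\xi|/20,\,C|\xi|^{3/2}\}+C\sigma^{3/2}\quad\text{for }\xi\le-a, \tag{4.9}
$$

$$
P(\xi)=\frac{\hat a}\varepsilon\exp\Big(-\frac1\varepsilon\int_{-a}^\xi\kappa\Big)+S(\xi)+O(\sigma^{1/2})\quad\text{for }\xi\ge-a. \tag{4.10}
$$

*Here $\hat a=a+O(\sigma^{3/2})$, $\kappa\ge\frac12$, and $\kappa(\xi)=1+O(\sigma^{3/4}+|\xi|)$.*

*Proof. Step 1: the first derivative.* By (4.7), (2.3), (2.6) and Lemma 4.2,

$$
\nu p'=-\bar\psi'+R_uw+O(\sigma^{3/2})\quad\text{in }[0,T]. \tag{4.11}
$$

For even $k$, $v$ vanishes in $(t_k,t_{k+1})\cap(\hat t_k,\hat t_{k+1})$, an interval of length at least $c$. So $w$ is constant there, and the constant is $O(\sigma^{3/2})$ by Lemma 4.2. For $\xi\le\min\{0,-a\}$, (3.2) and $\bar\psi'(t_i)=0$ now give

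$$
\nu P'(\xi)=\int_0^\xi\frac{\bar R}{\bar R(t_i)}(1-S)+O(\sigma^{3/2}).
$$

If $a<0$ and $0\le\xi\le-a$, then $\bar\psi'=0$ and $v=D_i(1-S)$, and (4.11) gives $\nu P'=\xi+O(\sigma^{3/2})$. This proves (4.9). In particular, $\nu|p'(\hat t_i)|\le C\sigma$.

Next let $m=\int_{T-\ell}^T|v|$. In $[T-\ell,T]$, (4.11) gives $\nu|p'|\le C(1+m)$. Since $p(T)=0$ and $|v|\le C+|p|$, we obtain $m\le C\ell+C\ell^2\nu^{-1}(1+m)$. As $\ell^2/\nu\le\nu^{2/3}$, this yields $m\le C\sigma$.

*Step 2: the inactive intervals.* Differentiating (4.7) twice and using (3.2), we find in $\mathcal O$

$$
\nu p''=R_u(u+h-s)+r,\qquad r=(\bar R-R_u)(\bar u-s)+R_u'w+(K_uw)'-\omega''. \tag{4.12}
$$

Let $k$ be odd and $I_k=(\hat t_k,\hat t_{k+1})$. In $I_k$ we have $u+h=p$, and $\bar u=s$ outside a set of measure $O(\sigma)$. Hence

$$
\|r\|_{L^1(I_k)}\le C\sigma^{3/2},\qquad\|r\|_{L^\infty(\mathcal O)}\le C(\sigma^{3/4}+\|v\|_1).
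$$

Let $\pi_1$ and $\pi_2$ solve $-\nu\pi''+R_u\pi=G$ in $I_k$ with homogeneous Neumann conditions, for $G=R_us$ and $G=-r$ respectively. Testing the first equation with $\pi_1-s$ gives $\|\pi_1'\|_{L^2}\le\|s'\|_{L^2}$ and $\|\pi_1-s\|_{L^2}\le C\varepsilon$. By interpolation, $\|\pi_1-s\|_{L^\infty}\le C\varepsilon^{1/2}$. The maximum principle and duality bound $\pi_2$ by $Cr$ in the norms of $L^\infty$ and of $L^1$. Thus $\pi=\pi_1+\pi_2$ satisfies

$$
\|\pi-s\|_{L^1(I_k)}\le C\sigma,\qquad\|\pi-s\|_{L^\infty(I_k)}\le C(\sigma^{1/2}+\|v\|_1). \tag{4.13}
$$

The difference $p-\pi$ solves $\nu Y''=R_uY$. This equation has the solutions

$$
Y_1=\exp\Big(-\frac1\varepsilon\int_{\hat t_k}^t\kappa_1\Big),\qquad Y_2=\exp\Big(-\frac1\varepsilon\int_t^{\hat t_{k+1}}\kappa_2\Big),\qquad\kappa_1,\kappa_2=\sqrt{R_u}+O(\varepsilon).
$$

To construct $\kappa_1$, solve $\varepsilon\kappa_1'=\kappa_1^2-R_u$ backward from the value $\sqrt{R_u(\hat t_{k+1})}$. Since $\sqrt{R_u}$ is uniformly positive and uniformly Lipschitz, the functions $\sqrt{R_u}\pm C\varepsilon$ are barriers for large $C$. The construction of $\kappa_2$ is symmetric.

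Write $p-\pi=c_1Y_1+c_2Y_2$. At an endpoint of $I_k$ lying in a window, $\varepsilon(p-\pi)'=O(\sigma/\varepsilon)$ by Step 1. If $T$ is an endpoint, then $(p-\pi)(T)=-\pi(T)$. The resulting linear system for $c_1,c_2$ has diagonal entries bounded away from zero and off-diagonal entries $O(e^{-c/\varepsilon})$. Hence $|c_1|+|c_2|\le C(\sigma/\varepsilon+\|v\|_1)$, and so

$$
\|p-s\|_{L^1(I_k)}\le C(\sigma+\varepsilon\|v\|_1).
$$

*Step 3: conclusion.* Adding the contributions of all intervals gives $\|v\|_1\le C(\sigma+\varepsilon\|v\|_1)$, whence $\|v\|_1\le C\sigma$. Now (4.8) follows from (4.11) and (4.12).

In the window at one end of $I_k$, the exponential belonging to the other end contributes $O(\varepsilon^{-1}e^{-c/\varepsilon})$ to $p$ and to $\varepsilon p'$. Together with (4.13), this gives (4.10) for some number $\hat a$, where $\kappa$ is $\kappa_1$ or $\kappa_2$ divided by $\sqrt{\bar R(t_i)}$. Since $\pi'(\hat t_i)=0$, we also have $\nu P'(-a)=-\hat a\kappa(-a)+O(\varepsilon^2)$. Comparison with (4.9) shows that $\hat a=a+O(\sigma^{3/2})$. □

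*Proof of Theorem 4.1. Step 1: outside the windows.* On the bang arcs outside the windows, (H2) and (H3) give $|\bar\psi|\ge c(T-t)$. By (4.8), $p$ has there the sign of $-\bar\psi$, and $|p|>\max\{|\alpha|,|\beta|\}$ if $T-t>\Lambda\nu$, for a suitable $\Lambda$. At these points $u^+=\bar u$. In particular, $P(-\xi_0)>1$ in every window.

At $\xi=\xi_0$, (4.10) gives $p=s+O(\sigma^{1/2})\in(\alpha,\beta)$ and $P<\frac9{10}$. Consider the part of a singular arc outside the windows. By (4.8), $p$ is strictly convex near its points with $p\ge\beta$, and strictly concave near its points with $p\le\alpha$. The values of $p$ at the endpoints lie in $[\alpha,\beta]$, by (H3) if one endpoint is $T$. Hence $\alpha<p<\beta$ in the interior.

*Step 2: there is one crossing in each window.* By (4.8),

$$
\nu P''=\frac{R_u}{\bar R(t_i)}(U-S)+O(\sigma^{3/4}),
$$

where $U=1$ for $\xi<-a$ and $U=P$ for $\xi>-a$. Thus $\nu P''\ge\frac45$ a.e. in $\{P>\frac9{10}\}$. By convexity, no component of this set has $P=\frac9{10}$ at both ends. So the set is an interval $[-\xi_0,\xi_1)$, on which $P$ is strictly convex and decreasing.

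Consequently there is exactly one $\xi^*$ with $P(\xi^*)=1$, and $P-1$ changes sign there. Since $P'(\xi_1)\le0$, we have $\frac1{10}\ge\frac25(\xi_1-\xi^*)^2/\nu$, that is, $\xi_1\le\xi^*+\varepsilon/2$. If $u^+$ is structured, then $a_i^+=-\xi^*$, and (4.6) follows. Step 1 gives $\ell(u^+)\le\Lambda\nu$.

*Step 3: the position of the crossing.* We claim that

$$
-\xi^*=\Phi(a,\varepsilon)+O(\sigma^{3/2}). \tag{4.14}
$$

Suppose first that $\xi^*\ge-a$. By (4.10),

$$
\frac{\hat a}\varepsilon\exp\Big(-\frac1\varepsilon\int_{-a}^{\xi^*}\kappa\Big)=1-S(\xi^*)+O(\sigma^{1/2})\ge\frac12 .
$$

Hence $\hat a>0$ and

$$
\xi^*+a\le2\varepsilon\log(2\hat a/\varepsilon)\le2\varepsilon\log(4\sigma/\varepsilon). \tag{4.15}
$$

In particular, $\xi^*=O(\sigma)$ and $S(\xi^*)=O(\sigma^{1/2})$. The same identity now yields $\hat a\ge\varepsilon(1-C\sigma^{1/2})$ and

$$
\xi^*+a=\varepsilon\log(\hat a/\varepsilon)+O(\sigma^{3/2}).
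$$

If $\hat a\ge\varepsilon$, then $\varepsilon\log(\hat a/\varepsilon)=\hat a-\Phi(\hat a,\varepsilon)$. If $\hat a<\varepsilon$, both of these quantities are $O(\varepsilon\sigma^{1/2})$. Since $\Phi$ is 1-Lipschitz in its first argument, (4.14) follows.

Suppose next that $\mu=-a-\xi^*>0$. We integrate (4.9) over $(\xi^*,-a)$ and use $P(-a)=\hat a/\varepsilon+O(\sigma^{1/2})$. This gives

$$
\Big|\frac{\mu^2}2+a(\mu+\varepsilon)-\varepsilon^2\Big|\le\mu\min\Big\{\frac{\mu+\sigma}{20},\,C(\mu+\sigma)^{3/2}\Big\}+C(\mu+\varepsilon)\sigma^{3/2}.
$$

The first entry of the minimum shows that $\mu=O(\sigma)$. The second then shows that the right-hand side is $O((\mu+\varepsilon)\sigma^{3/2})$. So there is $a^*=a+O(\sigma^{3/2})$ such that

$$
\frac{\mu^2}2+a^*(\mu+\varepsilon)=\varepsilon^2 .
$$

As $\mu>0$, we must have $a^*<\varepsilon$, and the only positive root is $\mu=\Phi(a^*,\varepsilon)-a^*$. This proves (4.14), and hence (4.4).

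If $a\ge2\varepsilon+M\sigma^{3/2}$ with $M$ large, then $\hat a\ge2\varepsilon$ and $P(-a)>1$. Thus $\xi^*>-a$, and (4.15) gives (4.5).

*Step 4: proof of (4.2).* By Steps 1–3, $u^+=\bar u$ on the bang arcs, outside a set of measure $O(\sigma)$. The singular arcs lie in $I$ up to a set of measure $O(\sigma)$. In $I$ we have $|u^+-\bar u|\le|p-\bar u|=|v|$. So (4.2) follows from Lemma 4.3.

*Step 5: the structure of $u^+$.* Assume (4.3). It remains to show that $p$ does not reach the bound opposite to $b_i$ in $W_i$. If $a\ge\frac12\sigma^{5/4}$, then $\hat a>0$, and (4.9) gives $P'<0$ for $\xi\le-a$.

Otherwise $\varepsilon\ge\frac12\sigma^{5/4}$, and so $\hat a/\varepsilon\ge-C\sigma^{1/4}$. For $\xi\le-a\le0$ we have $\nu P'\le\xi/2+C\sigma^{3/2}$, and therefore

$$
P(\xi)\ge P(-a)-C\sigma^3/\nu\ge P(-a)-C\sigma^{1/2}.
$$

In both cases (4.10) gives $P\ge\min\{S,0\}-C\sigma^{1/4}$ throughout $W_i$. Since $s$ stays away from both bounds in $W_i$, the opposite bound is not reached. □

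## 5. The critical reduction factor

Fix a closed $L^2$-ball around $\bar u$ in which $\bar u$ is the only admissible minimizer of $J$. Let $\bar u_\nu$ minimize the cost of $(\mathrm P_\nu)$ among the admissible controls in this ball. Comparison with $\bar u$ gives $\|\bar u_\nu\|_2\le\|\bar u\|_2$ and $J(\bar u_\nu)\to J(\bar u)$ as $\nu\to0$. Hence $\bar u_\nu\to\bar u$ weakly, and then strongly, in $L^2(0,T)$. For small $\nu$, the control $\bar u_\nu$ is therefore a local solution of $(\mathrm P_\nu)$.

**THEOREM 5.1.** *Let $\theta\in(0,1)$, and consider (1.4) with $u_0=\bar u_{\nu_0}$. There is $\bar\nu>0$, depending on $\theta$ and on the problem, such that for $\nu_0\le\bar\nu$ all iterates exist, are structured, and satisfy the following.*

1. *If $\theta\ge(1-1/e)^2$, then*
$$
c\sqrt{\nu_j}\le\|u_j-\bar u\|_1\le C\sqrt{\nu_j}\quad\forall j\ge0 .
$$
2. *If $\theta<(1-1/e)^2$, then no subsequence of $\{u_j\}$ converges weakly to $\bar u$, and $\liminf_jJ(u_j)>J(\bar u)$. The offsets $a_i(u_j)$ have positive limits $a_{i,\infty}$. There is $\gamma(\theta)>0$, depending only on $\theta$, such that $a_{i,\infty}/\sqrt{\nu_0}\to\gamma(\theta)$ as $\nu_0\to0$, for every $i$.*

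We first describe the starting point. The next lemma also shows that, in the first case, one step per parameter gives the same order of accuracy as solving each $(\mathrm P_{\nu_j})$ exactly.

**LEMMA 5.2.** *For small $\nu=\varepsilon^2$, the control $\bar u_\nu$ is structured, $\ell(\bar u_\nu)\le\Lambda\nu$, and*

$$
a_i(\bar u_\nu)=\varepsilon+O(\varepsilon^{3/2}),\qquad c\varepsilon\le\|\bar u_\nu-\bar u\|_1\le3M\varepsilon .
$$

*Proof.* Put $u=\bar u_\nu$, $p=-\psi_u/\nu$ and $E=\|u-\bar u\|_1$. Then $u=\operatorname{Proj}_{[\alpha,\beta]}(p)$ and $E\to0$. Lemmas 2.2 and 2.3 and (3.2) give

$$
|\nu p+\bar\psi|\le CE(T-t)\ \text{ in }[0,T],\qquad\nu p''=R_u(u-s)+O(E)\ \text{ in }\mathcal O .
$$

As in Step 1 of the proof of Theorem 4.1, for small $\nu$ we have $u=\bar u$ on the bang arcs outside any fixed neighborhood of the junctions, except in $[T-\Lambda\nu,T]$.

Let $\mathcal M$ be the union of a singular arc and its windows. In the interior of $\mathcal M$, the second relation excludes local maxima of $p$ with $p\ge\beta$ and local minima with $p\le\alpha$. Hence $\{p<\beta\}\cap\mathcal M$ and $\{p>\alpha\}\cap\mathcal M$ are intervals, and so is $I\cap\mathcal M$. Since $E\to0$, this interval covers the singular arc up to a set of measure $o(1)$. If the arc ends at $T$, the interval extends to $T$, because $p(T)=0\in[\alpha,\beta]$. Thus $u$ is structured, $\ell(u)\le\Lambda\nu$, and $\rho(u)\to0$.

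Now $h=0$ solves (1.2), so Theorem 4.1 applies with $u^+=u$. By (4.2), $E^{4/3}\le\sigma/2$, and hence $\sigma\le2(\rho(u)+\varepsilon)$. By (4.4), (1.6) and (4.5),

$$
\varepsilon-M\sigma^{3/2}\le a_i<2\varepsilon+M\sigma^{3/2}.
$$

It follows that $\rho(u)\le3\varepsilon$. The function $a\mapsto a-\Phi(a,\varepsilon)$ vanishes at $\varepsilon$ and has derivative at least $\frac13$ on $(-\infty,3\varepsilon]$. So (4.4) gives $a_i=\varepsilon+O(\varepsilon^{3/2})$. Then $\sigma\le3\varepsilon$, and the bounds for $E$ follow from (4.2) and (4.6). □

In what follows, $\varepsilon_j=\sqrt{\nu_j}$, $a_{i,j}=a_i(u_j)$, $\rho_j=\rho(u_j)$, and $E_j=\|u_j-\bar u\|_1$. In the step from $u_j$ to $u_{j+1}$, $\sigma$ denotes the quantity defined in (4.1).

*Proof of Theorem 5.1.* For small $\nu_0$ we have $\Lambda\nu_j\le\nu_{j+1}^{5/6}$ for all $j$. So the condition on $\ell$ in (4.1) passes from each step to the next.

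*Part I: $\sqrt\theta\ge\lambda$.* Let $m_j=1/(2j+4)$. We prove by induction that $u_j$ is structured and that

$$
E_j\le5M\varepsilon_j,\qquad\tfrac34\le a_{i,j}/\varepsilon_j\le e-1-m_j\quad\text{for all }i. \tag{5.1}
$$

The case $j=0$ is Lemma 5.2. If (5.1) holds for $j$, then $\sigma\le3\varepsilon_j\le5\varepsilon_{j+1}$ and (4.3) is satisfied. Hence $u_{j+1}$ is structured and $E_{j+1}\le5M\varepsilon_{j+1}$. Since $\Phi$ is homogeneous of degree one and $(e-1)/\lambda=e$, (4.4) gives

$$
\frac{a_{i,j+1}}{\varepsilon_{j+1}}=\Phi(r,1)+O(\nu_0^{1/4}\theta^{j/4}),\qquad r=\frac{a_{i,j}}{\varepsilon_{j+1}}\in\Big[\frac34,\ e-\frac{m_j}\lambda\Big].
$$

On this interval, $\Phi(\cdot,1)$ is at least 1 and is largest at the right endpoint, which exceeds 2. At $r=e$ it has value $e-1$ and slope $\lambda$, and its second derivative is $1/r^2$ for $r>1$. Therefore

$$
\Phi(r,1)\le e-1-m_j+\frac{m_j^2}{8\lambda^2}\le e-1-m_{j+1}-m_j^2,
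$$

where we used $8\lambda^2>3$ and $m_j-m_{j+1}\ge\frac43m_j^2$. For small $\nu_0$, the error term is at most $m_j^2$ in absolute value for all $j$. This proves (5.1) for $j+1$. The lower bound for $E_j$ follows from (4.6).

*Part II: $\sqrt\theta<\lambda$.* Define

$$
\gamma_0=1,\qquad\gamma_{j+1}=\Phi(\gamma_j,\theta^{(j+1)/2}), \tag{5.2}
$$

and put $r_j=\gamma_j\theta^{-(j+1)/2}$. By (1.6), $r_j>1$ and $r_{j+1}\ge(\lambda/\sqrt\theta)r_j$. Hence $\sum_j(\log r_j)/r_j<\infty$. Since $\gamma_{j+1}=\gamma_j(1-(\log r_j)/r_j)$, the sequence $\gamma_j$ decreases to a limit $\gamma=\gamma(\theta)>0$.

Let $0<\delta_0<\gamma/8$. Choose $k$ such that

$$
\gamma_k-\gamma<\delta_0,\qquad\theta^{k/2}<\delta_0,\qquad\sum_{l>k}2\theta^{l/2}\log(16\theta^{-l/2})<\delta_0 .
$$

For small $\nu_0$, we can apply Theorem 4.1 $k$ times, each time with $\sigma\le4\varepsilon_0$. Thus $u_1,\dots,u_k$ are structured, $E_j\le4M\varepsilon_0$, and $a_{i,j}=\gamma_j\varepsilon_0+O((j+1)\varepsilon_0^{3/2})$ for $j\le k$. In particular, $|a_{i,k}-\gamma\varepsilon_0|<2\delta_0\varepsilon_0$.

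We claim that for every $j\ge k$ the control $u_j$ is structured, $E_j\le4M\varepsilon_0$, and

$$
0\le a_{i,k}-a_{i,j}\le\sum_{l=k+1}^j2\varepsilon_l\log(16\varepsilon_0/\varepsilon_l). \tag{5.3}
$$

Suppose this holds for $j$. The sum is smaller than $\delta_0\varepsilon_0$. Hence $\sigma\le4\varepsilon_0$ and, for small $\nu_0$,

$$
a_{i,j}\ge(\gamma-3\delta_0)\varepsilon_0\ge\max\{2\varepsilon_{j+1}+M\sigma^{3/2},\,\sigma^{5/4}\}.
$$

The claim for $j+1$ follows from (4.2), (4.3) and (4.5).

By (4.5), the offsets decrease for $j\ge k$, and their limits satisfy $|a_{i,\infty}/\varepsilon_0-\gamma|\le3\delta_0$. As $\delta_0$ is arbitrary, this proves the assertion on the offsets.

By (4.6), $|u_j-\bar u|\ge|D_i|/10$ in $\{-\gamma\varepsilon_0/2<\xi<0\}$ for all $j>k$. The sign of $u_j-\bar u$ is fixed there, since $\bar u=b_i$. Hence every weak cluster point $\tilde u$ differs from $\bar u$. It satisfies $\|\tilde u-\bar u\|_1\le4M\varepsilon_0$, so $J(\tilde u)>J(\bar u)$. The weak continuity of $J$ completes the proof. □

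**Remark 5.3.** In [3, Algorithm 1] the parameter is not reduced below a given $\nu_{\min}$. Let $\nu_j=\max\{\theta^j\nu_0,\nu_{\min}\}$. If $\theta\ge\lambda^2$, the accuracy $O(\sqrt{\nu_{\min}})$ is reached in $O(\log(\nu_0/\nu_{\min}))$ steps.

If $\theta<\lambda^2$ and $\nu_{\min}\le\theta^k\nu_0$, the induction for (5.3) works as long as the sum stays below $2\delta_0\varepsilon_0$. The error therefore stays above $c\sqrt{\nu_0}$ for at least $c(\nu_0/\nu_{\min})^{1/2}/\log(\nu_0/\nu_{\min})$ steps. The constants in this remark depend on $\theta$.

**Remark 5.4.** In a linear-quadratic problem one could also keep the switching function $-\nu p$ when $\nu$ is reduced, and read the next active sets from $p/\theta$. This fails whenever $\bar u/\theta\notin[\alpha,\beta]$ on a subset of the singular arcs of positive measure.

Indeed, suppose that the unprojected controls $u+h$ converge to $\bar u$ in measure. Then the measure of the active part of the singular arcs tends to zero, and so $p\to\bar u$ in measure on these arcs. But then $p/\theta\notin[\alpha,\beta]$ on a part of the arcs whose measure stays away from zero. That part is active in the next step, a contradiction.

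## 6. General sequences of parameters

For $\theta=\lambda^2$, Theorem 5.1 gives an error of order $\lambda^j\sqrt{\nu_0}$. One might hope to do better with adaptive factors, with several steps per parameter, or with occasional increases of $\nu$. The next theorem allows all of these.

**THEOREM 6.1.** *There exist $\bar\nu,c>0$ with the following property. Let $0<\nu_j\le\nu_0\le\bar\nu$. If $n$ is even, assume also that $\nu_{j+1}\ge\nu_j^{7/6}$ for all $j$. Let $u_0=\bar u_{\nu_0}$ and $u_j=N_{\nu_j}(u_{j-1})$. If $u_1,\dots,u_k$ are structured, then*

$$
\|u_k-\bar u\|_1\ge c\,(1-1/e)^k\sqrt{\nu_0}. \tag{6.1}
$$

*All iterates exist and are structured if $n=1$, and also if $\nu_{j+1}\ge\|u_j-\bar u\|_1^{9/4}$ for all $j$.*

*Proof.* The condition on $\ell$ in (4.1) is void for odd $n$. For even $n$ it follows from $\Lambda\nu_j\le\Lambda\nu_{j+1}^{6/7}\le\nu_{j+1}^{5/6}$. We prove by induction on $j\le k$ that

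$$
-\varepsilon_0/10\le a_{i,j}\le2\varepsilon_0,\qquad c\rho_j\le E_j\le\rho_j^{3/4}. \tag{6.2}
$$

The case $j=0$ is Lemma 5.2. Assume (6.2) for some $j<k$, and write $\varepsilon=\varepsilon_{j+1}$. Then $\sigma\le2\rho_j+\varepsilon\le5\varepsilon_0$, so Theorem 4.1 applies and $M\sigma^{3/2}\le\varepsilon_0/10$.

The lower bound for $a_{i,j+1}$ follows from (4.4). If $a_{i,j}\ge2\varepsilon+M\sigma^{3/2}$, the upper bound follows from (4.5). Otherwise, since $\Phi(\cdot,\varepsilon)\le\sqrt2\,\varepsilon$ on $[0,2\varepsilon]$, (4.4) gives $a_{i,j+1}\le(\sqrt2+\frac15)\varepsilon_0$.

Put $\mu=\max_i\Phi(a_{i,j},\varepsilon)\le4\varepsilon_0$. By (1.6), $\mu\ge\max\{\lambda\rho_j,\varepsilon\}$, and so $\sigma\le5\mu$. Let $G(\mu)=\mu-M(5\mu)^{3/2}$. Then (4.4) gives

$$
\tfrac34\mu\le G(\mu)\le\max_ia_{i,j+1}\le\rho_{j+1}\le\tfrac54\mu. \tag{6.3}
$$

By (4.6) and (4.2), $c(\frac34\mu-\frac12\varepsilon)\le E_{j+1}\le5M\mu$. As $\varepsilon\le\mu$, this completes the induction.

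For small $\nu_0$, $G$ is increasing on $[0,4\varepsilon_0]$, so $\rho_{j+1}\ge G(\lambda\rho_j)$. Define $\tilde\rho_0=\rho_0$ and $\tilde\rho_{j+1}=G(\lambda\tilde\rho_j)$. Then $\tilde\rho_j\le\rho_j$ and $\tilde\rho_j\le\lambda^j\rho_0$. Consequently,

$$
\rho_k\ge\tilde\rho_k\ge\lambda^k\rho_0\prod_{j\ge1}\Big(1-5^{3/2}M(\lambda^j\rho_0)^{1/2}\Big)\ge\tfrac12\lambda^k\rho_0 .
$$

With (6.2) and Lemma 5.2, this proves (6.1).

For the last assertion we check (4.3) along the same induction. If $n=1$, then $a_{1,j}=\rho_j>0$ by (6.3) or Lemma 5.2, and $a_{1,j}+\varepsilon\ge\sigma/2\ge\sigma^{5/4}$.

If $\varepsilon\ge E_j^{9/8}$, then (6.2) gives $\sigma\le C\varepsilon^{8/9}$, and hence $\sigma^{5/4}\le\varepsilon$. The offsets remain positive, since $a_{i,j+1}\ge\varepsilon-M\sigma^{3/2}>0$. □

The bound (6.1) comes from the way the Newton step moves the junctions. By Lemma 5.2, the junctions of $\bar u_\nu$ lie at distance about $\sqrt{\nu/\bar R(t_i)}$ from those of $\bar u$. Their displacement can thus be predicted without solving any additional linear system.

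**THEOREM 6.2.** *Let $\nu_j^{7/6}\le\nu_{j+1}\le\nu_j$ and $u_0=\bar u_{\nu_0}$. Given a structured $u_j$ with junctions $\hat t_i$, obtain $\hat u_j$ by prolonging its bang arc at each $\hat t_i$ by the length*

$$
\frac{\sqrt{\nu_j}-\sqrt{\nu_{j+1}}}{\sqrt{R_{u_j}(\hat t_i)}},
$$

*and set $u_{j+1}=N_{\nu_{j+1}}(\hat u_j)$. If $\nu_0$ is small enough, all iterates exist and are structured, and $\|u_j-\bar u\|_1\le3M\sqrt{\nu_j}$. In particular, the choice $\nu_{j+1}=\nu_j^{7/6}$ gives convergence with R-order at least $7/6$.*

*Proof.* Let $C_1\ge6M$ be a constant for the estimate of the offsets in Lemma 5.2. We prove by induction that $u_j$ is structured and that

$$
\ell(u_j)\le\Lambda\nu_j,\qquad E_j\le3M\varepsilon_j,\qquad|a_{i,j}-\varepsilon_j|\le C_1\varepsilon_j^{3/2}.
$$

The case $j=0$ is Lemma 5.2. Assume the claim for $j$, and write $\varepsilon=\varepsilon_{j+1}$, so that $\varepsilon_j\le\varepsilon^{6/7}$. Lemmas 2.1 and 2.3 give $R_{u_j}(\hat t_i)=\bar R(t_i)+O(\varepsilon_j)$. Hence, for small $\nu_0$,

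$$
|a_i(\hat u_j)-\varepsilon|\le C\varepsilon_j^{3/2}\le\varepsilon^{5/4},\qquad\|\hat u_j-\bar u\|_1^{4/3}\le C\varepsilon^{8/7}.
$$

So $\hat u_j$ satisfies (4.1) and (4.3) with $\sigma\le3\varepsilon$. Theorem 4.1 shows that $u_{j+1}$ is structured and gives the first two bounds. From (1.5) we have $0\le\Phi(a,\varepsilon)-\varepsilon\le(a-\varepsilon)^2/(2\varepsilon)$. Therefore (4.4) yields

$$
|a_{i,j+1}-\varepsilon|\le\tfrac12\varepsilon^{3/2}+M(3\varepsilon)^{3/2}\le C_1\varepsilon^{3/2}.\qquad\square
$$

## 7. An explicit example

Take $\Omega=(0,1)$, $T=2$, $A=-\partial^2_{xx}$, $y_0=0$, $[\alpha,\beta]=[-1,1]$, and

$$
g(x)=\sqrt2\sin(\pi x),\qquad f=-\pi^2y,\qquad L=\tfrac12(y-g(x))^2 .
$$

Then $y_u=gVu$ and $J(u)=\frac12\|Vu-1\|_2^2$. The solution is $\bar u=\chi_{(0,1)}$, with $\bar\psi(t)=-\frac12\max\{1-t,0\}^2$. Since $J''(\bar u)v^2=\|z_v\|^2_{L^2(Q)}$, hypotheses (H1)–(H3) hold with $n=1$, $\bar R=1$ and $s=0$. Thus the failure in Theorem 5.1 occurs already for a strictly convex linear-quadratic problem.

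For a structured control with offset $a$, (1.2)–(1.3) can be solved by hand:

$$
p(t)=\frac a\varepsilon\,\frac{\sinh((2-t)/\varepsilon)}{\cosh((1+a)/\varepsilon)}\quad\text{for }t\ge1-a,\qquad\varepsilon^2p'(t)=t-1\quad\text{for }t\le1-a .
$$

Up to exponentially small terms, the equation $p(1-a^+)=1$ gives $a^+=\Phi(a,\varepsilon)$.

The formula also shows why the iteration stalls. If $a\gg\varepsilon$, the Newton step supplies the missing control mass $a$ as a spike of height $a/\varepsilon$ and width $\varepsilon$. The spike exceeds the bound only on an interval of length about $\varepsilon\log(a/\varepsilon)$, and only this interval is added to the bang arc. When $\nu$ decreases too fast, these lengths add up to less than $a$.

Table 7.1 lists rounded values of the recursion (5.2). For each fixed $j$, $\gamma_j$ is the limit of $a_i(u_j)/\sqrt{\nu_0}$ as $\nu_0\to0$, for every problem that satisfies our hypotheses.

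| $\theta$ | $\gamma_2$ | $\gamma_4$ | $\gamma_6$ | $\gamma_8$ | $\lim_j\gamma_j$ |
|---|---|---|---|---|---|
| $1/2$ | 0.549 | 0.280 | 0.141 | 0.070 | 0 |
| $1/4$ | 0.413 | 0.174 | 0.088 | 0.058 | 0.04 |
| $1/10$ | 0.451 | 0.331 | 0.310 | 0.307 | 0.31 |

TABLE 7.1. *Fraction of the initial junction error that remains after $j$ steps.*
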